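\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf A}
\newcommand{\bZ}{\mathbf Z}

\title[When robustness backfires]{When robustness backfires: The robust mean-variance frontier in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
With a fixed number of decision variables and a large sample, a small amount of $\phi$-divergence robustness lowers the variance of the out-of-sample reward at almost no cost in its mean. We determine what becomes of this principle when the number of decision variables $d$ is proportional to the sample size $n$. For concave rewards of a linear decision rule in Gaussian features, we find the exact limit of the robust solution for every divergence and every robustness parameter. For the quadratic reward we derive three consequences. First, variance reduction ends at an explicit value of $d/n$, which is at most $2-\sqrt3\approx0.27$ in a linear model with any non-Gaussian infinitely divisible noise. Second, for such noise there is a threshold below $1$ beyond which every divergence and every positive robustness parameter give both a lower mean and a higher variance than the sample average solution. Third, the bootstrap frontier can point the wrong way: with Gaussian noise and any ratio $d/n$ in $(0,1-1/e)$, it reports that a little robustness improves both objectives, although any amount harms both.
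\end{abstract}

\maketitle

\section{Introduction}

A distributionally robust optimization (DRO) model replaces the sample average of a reward by its worst case over reweightings of the data. The user chooses a divergence $\phi$ that prices the reweighting, and a robustness parameter $\delta$. The value $\delta=0$ gives the sample average approximation (SAA).

Gotoh, Kim and Lim \cite{GKL} showed what this choice buys when the dimension $d$ of the decision is fixed and the sample size $n$ is large. The variance of the out-of-sample reward, which measures its sensitivity to misspecification, falls by an amount of order $\delta$. The mean changes only by an amount of order $\delta^2+\delta/n$. They concluded that $\delta$ should be read off a mean-variance frontier, and proposed to estimate the frontier by the bootstrap.

Robustness is wanted most when there are few observations per decision variable. The portfolio experiment in \cite{GKL}, for instance, has $10$ assets and $50$ observations. In this paper we let $d/n\to\kappa\in(0,1)$. We ask whether robustness still reduces out-of-sample variance, whether a better uncertainty set can be found when it does not, and whether resampling reveals the answer.

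\subsection*{Summary of contributions}

\begin{enumerate}
\item {\bf The exact limit of the robust solution.}
We show that the sample problem converges to an explicit convex program (Theorem \ref{thm:limit}). In this program the pessimism of DRO competes with an optimism created by overfitting. The result covers nonsmooth rewards, conditional value-at-risk, the pure worst case, and bootstrap resamples.

\item {\bf A sharp threshold for variance reduction.}
For the quadratic reward we compute both slopes of the frontier at $\delta=0$ (Theorem \ref{thm:slopes}). The mean now moves at first order. In a linear model with i.i.d.\ noise, the slope of the variance is negative if and only if
\[
(1-\kappa)^2\,(\text{skewness})^2>2\kappa\,(\text{excess kurtosis}).
\]
For every non-Gaussian infinitely divisible noise, a little robustness harms both objectives once there are fewer than $2+\sqrt3$ observations per variable.

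\item {\bf A phase in which no divergence helps.}
Our main result is Theorem \ref{thm:nogo}. For a class of noise distributions that includes the Poisson, gamma and lognormal families, there is $\kappa_0<1$ such that for $\kappa>\kappa_0$, SAA has a strictly higher mean and a strictly lower variance than DRO \emph{for every $\phi$ and every $\delta>0$}. This happens even when the population problem has a genuine mean-variance trade-off, and before the model is large enough to interpolate the data.

\item {\bf Calibration by the bootstrap can be exactly wrong.}
With Gaussian noise and any $\kappa<1-1/e$, the bootstrap frontier of \cite{GKL} shows an improvement in both objectives where there is a loss in both (Theorem \ref{thm:boot}). Holding out a vanishing fraction of the data gives a consistent frontier.
\end{enumerate}

The features are Gaussian and the decision is unregularized. Contributions (2)--(4) concern the quadratic reward, and we do not obtain a numerical value for $\kappa_0$.

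\subsection*{Other related literature}

The link between $\phi$-divergence DRO and variance penalties is developed in \cite{DN,GKL18,Lam16}. Comparisons of DRO with SAA in fixed dimension appear in \cite{AP,GKL,GKL21,Lam21}; see \cite{LW} for recent work. For quadratic rewards, Theorem \ref{thm:slopes} reduces at $\kappa=0$ to the population expansion in \cite{GKL}. That expansion is correct in its own regime, and our results locate the boundary of its conclusions.

Proportional asymptotics for M-estimators go back to \cite{DM,EK}, with extensions in \cite{SC,TAH}. Our optimality conditions have the form found in \cite{EK}. Our limit theorem uses Gordon's inequality \cite{Gordon}, following the approach of \cite{TOH}. The idea that overfitting moves the distribution of fitted values within a Wasserstein ball is from \cite{MZ}, and \cite{ZKSSS} gives a dual form of it. We include a full proof because robust losses can grow exponentially, take infinite values, and depend on a jointly optimized dual variable.

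It is shown in \cite{BBEY} that least squares is the best convex M-estimator under Gaussian noise, and is nearly the best under other noise as $\kappa\to1$. Near-optimality does not determine the sign of the difference between two estimators. That sign is the subject of Theorem \ref{thm:nogo}, and it has to be controlled for robust losses arbitrarily close to the quadratic. Wasserstein DRO, which acts as a penalty on the solution, is analyzed in high dimensions in \cite{ASD}.

The failure of reweighting in models that interpolate the data is studied in \cite{Sagawa,Zhai}. Here interpolation is impossible, and reweighting does strict harm. The inaccuracy of bootstrap standard errors in high dimensions is known from \cite{EP}. That alone does not invalidate the calibration method of \cite{GKL}, which needs only the shape of the frontier. We show that the shape is wrong too.

\subsection*{Notation}

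We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. The variable $Z$ is standard normal and independent of the data, and $\Phi$ is its distribution function. We put $\tau=1-\kappa$. ``With high probability'' means with probability tending to one. The constant $C$ may change from line to line.

\subsection*{Outline of the paper}

Section \ref{sec:model} gives the model and Section \ref{sec:limit} its limit. Section \ref{sec:small} treats small $\delta$, and Section \ref{sec:all} treats all $\phi$ and $\delta$ at once. Calibration is discussed in Section \ref{sec:cal} and examples in Section \ref{sec:ex}. Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Robust empirical optimization with many features}\label{sec:model}

Let $Y_1,\dots,Y_n$ be i.i.d.\ with empirical distribution $\PP_n$. For a reward $f$ and $\delta>0$, a robust solution $x_n(\delta)$ solves
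\begin{equation}\label{eq:dro}
\max_x\ \min_{\mathbb Q\ll\PP_n}\Big\{\E_{\mathbb Q}[f(x,Y)]+\frac1\delta\,\E_{\PP_n}\Big[\phi\Big(\frac{d\mathbb Q}{d\PP_n}\Big)\Big]\Big\}.
\end{equation}

\begin{assumption}\label{ass:phi}
The function $\phi$ is closed and convex, satisfies $\phi\ge\phi(1)=0$, equals $+\infty$ on $(-\infty,0)$, and is finite in a neighborhood of $1$.
\end{assumption}

Indicator functions of intervals are allowed. They give conditional value-at-risk and the worst case over all observations. The conjugate $\phi^*$ is nondecreasing, with $\phi^*(0)=0$ and $\phi^*(s)\ge s$. We call $\phi$ \emph{regular} if $\phi^*$ is finite and continuously differentiable on $\R$, and twice continuously differentiable near $0$ with
\[
\alpha:=(\phi^*)''(0)>0.
\]
Then $\alpha=1/\phi''(1)$. Relative entropy and the modified $\chi^2$ divergence are regular.

\begin{assumption}\label{ass:data}
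An observation is $Y=(\xi,a)$. The vector $\xi$ has a fixed distribution with $\E|\xi|^2<\infty$, and $a\sim N(0,I_d)$ is independent of $\xi$, with $d/n\to\kappa\in(0,1)$. The decision is $x=(\theta,\zeta)\in\R^k\times\R^d$, and
\[
f(x,Y)=-\ell(\theta'G+\zeta'a,\ \xi),
\]
where $G$ is a subvector of $\xi$ with $\E[GG']=I_k$. The loss $\ell(t,\xi)$ is continuous, convex in $t$, and at least $-C(1+|\xi|)$. There is a square integrable $t_0(\xi)$ such that $\ell(t_0(\xi),\xi)$ is bounded above.
\end{assumption}

Problem \eqref{eq:dro} is invariant under linear changes of variables. The model therefore covers Gaussian features with any nonsingular covariance, provided the outcome depends on them through a fixed number of linear combinations. These combinations, an intercept, and any fixed set of other features form $G$. The decision maker need not know the decomposition. The feature-based newsvendor problem, logistic regression, and unconstrained portfolio choice with Gaussian returns and exponential utility all have this form.

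To treat resamples at the same time, we attach a weight $W_i$ to observation $i$. For the original sample, $W_i=1$ and we put $W=1$. For a bootstrap resample, $(W_1,\dots,W_n)$ is uniform multinomial with $n$ trials and independent of the data, and $W$ denotes an independent Poisson variable with mean $1$. By duality \cite{BT}, the robust problem is to minimize the convex function
\begin{equation}\label{eq:dual}
J_{n,\delta}(\theta,\zeta,c)=\frac1n\sum_{i=1}^nW_i\,g_\delta(\theta'G_i+\zeta'a_i,c,\xi_i),
\qquad
g_\delta(t,c,\xi)=c+\frac1\delta\phi^*\big(\delta(\ell(t,\xi)-c)\big).
\end{equation}
Here $0\cdot\infty=0$. For SAA we put $g_0=\ell+c^2$, which forces $c=0$. Note that $g_\delta\ge\ell$, and that $g_\delta$ is nondecreasing in $\delta>0$.

We write $\mu_n(\delta)$ and $v_n(\delta)$ for the mean and variance of $f(x_n(\delta),Y_{n+1})$ given the training data. They describe the decision that is actually deployed.

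\section{Statistics of robust solutions: The proportional limit}\label{sec:limit}

Consider the convex program
\begin{equation}\label{eq:limit}
V=\min_{\theta,\,r,\,c,\,T}\ \E\big[W g_\delta(T,c,\xi)\big]
\quad\text{subject to}\quad
\|\theta'G+rZ-T\|\le\sqrt\kappa\,r,
\end{equation}
where $T$ ranges over square integrable functions of $(W,\xi,Z)$.

A decision with $|\zeta|=r$ produces the value $U=\theta'G+rZ$ on a new observation. The variable $T$ is its value on a training observation. The constraint says that the optimizer can move the training values by $\sqrt\kappa\,r$ in whichever direction it finds most favorable.

\begin{assumption}\label{ass:posed}
Problem \eqref{eq:limit} has a solution, the set of optimal $(\theta,r,c)$ is bounded, and removing the constraint strictly lowers the optimal value.
\end{assumption}

This excludes, for example, logistic regression with separable data. We verify it for the quadratic reward in Lemma \ref{lem:quad}. The solution set is closed, convex and bounded in $L^2$, so the set of optimal $(\theta,r,c)$ is compact.

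The \emph{summary} of a point $(\theta,\zeta,c)$ consists of $(\theta,|\zeta|,c)$ and the empirical distribution of $(W_i,\xi_i,\theta'G_i+\zeta'a_i)$. The summary of a point of \eqref{eq:limit} consists of $(\theta,r,c)$ and the distribution of $(W,\xi,T)$. The distance between summaries is the sum of the Euclidean and $2$-Wasserstein distances. Let $\mathcal S$ be the set of summaries of solutions of \eqref{eq:limit}.

\begin{theorem}\label{thm:limit}
Fix $\delta\ge0$, and suppose Assumptions \ref{ass:phi}, \ref{ass:data} and \ref{ass:posed} hold. For every $\eta>0$ there is $p>0$ such that, with high probability, the following holds for all $\delta'$ with $|\delta'-\delta|\le p\delta$. The function $J_{n,\delta'}$ attains its minimum, the minimum is within $\eta$ of $V$, and the summary of every minimizer is within $\eta$ of $\mathcal S$.
\end{theorem}

\begin{proposition}\label{prop:kkt}
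Under the same assumptions, the constraint in \eqref{eq:limit} is active at every solution, and the following hold.
\begin{enumerate}
\item[(a)] At a solution with $r>0$ there is $\gamma>0$ such that
\[
T=\argmin_t\big\{\gamma Wg_\delta(t,c,\xi)+\tfrac12(U-t)^2\big\},
\]
and $\Psi=U-T$ satisfies $\E[G\Psi]=0$, $\E[Z\Psi]=\kappa r$ and $\E[\Psi^2]=\kappa r^2$.
\item[(b)] A solution has $r>0$ if, almost surely, $g_\delta(\cdot,c,\xi)$ is finite near $\theta'G$ and differentiable there.
\item[(c)] If $\phi$ is regular and $\ell$ is differentiable and strictly convex in $t$, then the optimal $(\theta,r)$ is unique.
\end{enumerate}
\end{proposition}

Both proofs are in Appendix \ref{app:limit}. When $(\theta,r)$ is unique, the out-of-sample reward converges in distribution to $-\ell(\theta'G+rZ,\xi)$. No exponential moments are needed, even for relative entropy, where the population robust objective may be infinite at every decision.

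\section{Out-of-sample performance: A little robustness}\label{sec:small}

\subsection{Preliminaries}

From now on $\xi=(G,y)$ has finite fourth moments and $\ell(t,\xi)=(y-t)^2$. Adding a linear function of $a$ to $y$ only translates $\zeta$, so the features $a$ may carry an arbitrary linear signal. Define
\[
\theta_0=\E[Gy],\qquad\eps=y-\theta_0'G,\qquad\sigma^2=\E\eps^2,\qquad
\beta=\E[G\eps^3],\qquad K=\E\eps^4-3\sigma^4.
\]
We assume $\sigma>0$. The noise $\eps$ is orthogonal to $G$ but need not be independent of it. In the ordinary linear model with an intercept, $G=1$, and $\beta$ and $K$ are the third and fourth cumulants of the noise.

Put $\Delta=\theta-\theta_0$ and $X=\eps-\Delta'G$. After a change of sign of $Z$, the out-of-sample residual is $u=X+rZ$. The mean and variance of the reward $-u^2$ are
\begin{equation}\label{eq:mv}
\mu=-(\sigma^2+|\Delta|^2+r^2),\qquad v=\V[X^2]+4r^2\,\E[X^2]+2r^4 .
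\end{equation}
The same formulas give $\mu_n(\delta)$ and $v_n(\delta)$, with $r=|\zeta|$. The in-sample residual is $e=y-T$, and we now write $\Psi=u-e$. We also write $g_\delta=\Gamma(e^2)$, where $\Gamma$ is convex and nondecreasing and depends on $c$.

\begin{lemma}\label{lem:quad}
Let $\kappa<\PP(W>0)$. Then Assumption \ref{ass:posed} holds, and $V$, $\Delta$ and $r$ are bounded uniformly in $\phi$ and $\delta$. At a solution with $r>0$, $\Psi$ is, for each value of $W$, an odd Lipschitz function of $u$ with $0\le\Psi'\le1$, and
\begin{equation}\label{eq:system}
\E[G\Psi]=0,\qquad\E[\Psi']=\kappa,\qquad\E[\Psi^2]=\kappa r^2 .
\end{equation}
If also $W=1$ and $\delta>0$, then $w(u)=\Psi(u)/u$ is nondecreasing and not constant on $(0,\infty)$.
\end{lemma}

\begin{proof}
Step 0 of Appendix \ref{app:limit} gives $V\le M$, with $M$ independent of $\phi$ and $\delta$. A feasible point with objective value $J$ has $\E[We^2]\le J$. The triangle inequality on $\{W>0\}$ then gives
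\[
\sqrt{\PP(W>0)}\,\sqrt{\sigma^2+|\Delta|^2+r^2}\le\sqrt\kappa\,r+\sqrt J .
\]
This bounds $\Delta$, $r$ and $\|T\|$ on sublevel sets. It also shows that $V>0$, whereas the value without the constraint is $0$. The inequality $\phi^*(s)\ge zs-\phi(z)$, applied with one $z$ on each side of $1$, bounds $c$. A solution exists by weak compactness.

The residual $e$ is the proximal map of an even convex function evaluated at $u$. So \eqref{eq:system} follows from Proposition \ref{prop:kkt} and Gaussian integration by parts.

Let $0<u_1<u_2$, so that $0\le e_1\le e_2$. If $e_1=e_2$, then $w(u_1)\le w(u_2)$. If $e_1<e_2$, then $\Gamma$ has a finite right derivative at $0$, so $e_1>0$. In that case $(u_j-e_j)/e_j\in2\gamma\,\partial\Gamma(e_j^2)$, and monotonicity of $\partial\Gamma$ again gives $w(u_1)\le w(u_2)$.

If $w$ were constant, then $e=\tau u$ and $\phi^*$ would be affine on $[-\delta c,\infty)$. Its slope would exceed $1$, because $\phi$ is finite at some $z>1$. Since $e\ne0$ almost surely, a small increase in $c$ would lower the objective.
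\end{proof}

For SAA with $W=1$, the function $\Psi$ is linear, and \eqref{eq:system} gives
\[
\Delta=0,\qquad r^2=r_0^2:=\kappa\sigma^2/\tau,\qquad s_0^2:=\sigma^2+r_0^2=\sigma^2/\tau .
\]

\subsection{The slopes of the frontier}

For regular $\phi$, Theorem \ref{thm:limit} and Proposition \ref{prop:kkt} show that $(\mu_n(\delta),v_n(\delta))$ converges in probability to a deterministic point $(\mu(\delta),v(\delta))$.

\begin{theorem}\label{thm:slopes}
Let $\phi$ be regular and $\kappa\in(0,1)$. As $\delta\downarrow0$,
\begin{align*}
\mu(\delta)&=\mu(0)-2\alpha\,\kappa(1-\kappa)^2K\,\delta+o(\delta),\\
v(\delta)&=v(0)-4\alpha(1-\kappa)\Big[(1-\kappa)^2|\beta|^2-2\kappa\sigma^2K\Big]\delta+o(\delta).
\end{align*}
\end{theorem}

The proof is in Appendix \ref{app:slopes}. The term containing $\beta$ is the variance reduction of \cite{GKL}. It is multiplied by $(1-\kappa)^3$, because DRO detects skewness through training residuals that overfitting has shrunk by the factor $1-\kappa$. The terms containing $K$ are the change in estimation error caused by giving more weight to large residuals.

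If $K<0$, a little robustness improves both objectives for every $\kappa$. If $K>0$, define $\kappa_1\in[0,1)$ by
\begin{equation}\label{eq:k1}
\frac{\kappa_1}{(1-\kappa_1)^2}=\frac{|\beta|^2}{2\sigma^2K}.
\end{equation}
Below $\kappa_1$, variance reduction has a first-order cost in the mean. Above $\kappa_1$, a little robustness harms both objectives.

\subsection{Arbitrary designs}

The role of $K$ in the mean does not depend on Gaussian features or on asymptotics.

\begin{proposition}\label{prop:design}
Consider a linear model with a fixed design matrix $D$ of full column rank and i.i.d.\ centered noise. Let the test features have second moment matrix $\Sigma$, and let $\phi$ be regular. Put $D^+=(D'D)^{-1}D'$, $P=I-DD^+$ and $Q=(D^+)'\Sigma D^+$. Then
\[
\E[\mu_n'(0)]=-2\alpha K\sum_{i,j}Q_{ij}P_{ij}^3,\qquad\text{and}\qquad\sum_{i,j}Q_{ij}P_{ij}^3\ge0 .
\]
\end{proposition}

\begin{proof}
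Let $e_i=\sum_jP_{ij}\eps_j$ be the least squares residuals. Differentiating the first-order conditions at $\delta=0$, as in \cite{GKL}, gives $x_n'(0)=\alpha D^+(e_i^3)_{i\le n}$. Hence $\mu_n'(0)=-2\alpha\sum_{i,j}Q_{ij}\eps_je_i^3$. Now
\[
\E[\eps_je_i^3]=3\sigma^4P_{ii}P_{ij}+KP_{ij}^3 .
\]
The first term contributes nothing because $QP=0$. Both $Q$ and, by the Schur product theorem, $(P_{ij}^3)$ are positive semidefinite.
\end{proof}

\section{Out-of-sample performance: Any amount of robustness}\label{sec:all}

Theorem \ref{thm:slopes} leaves open the possibility that a larger $\delta$, or a divergence tailored to the noise, restores variance reduction. We now rule this out when $\kappa$ is large enough. In this section $W=1$.

\subsection{Main result}

\begin{assumption}\label{ass:tail}
The noise satisfies $K>0$, $\ \log\PP(|\eps|>z)=o(z^2)$ as $z\to\infty$, and
\begin{equation}\label{eq:sinh}
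\E\big[\eps\sinh(\lambda\eps)-\sigma^2\lambda\cosh(\lambda\eps)\big]\in(0,\infty]\qquad\text{for all }\lambda>0 .
\end{equation}
\end{assumption}

The integrand in \eqref{eq:sinh} is bounded below, and its expectation is zero for Gaussian noise. The assumption says that $\eps$ is heavier than Gaussian at every scale.

\begin{proposition}\label{prop:id}
Every centered non-Gaussian infinitely divisible distribution with a finite fourth moment satisfies Assumption \ref{ass:tail}.
\end{proposition}

\begin{theorem}\label{thm:nogo}
Suppose $G$ is bounded and Assumption \ref{ass:tail} holds. There is $\kappa_0<1$, depending only on the distribution of $(G,\eps)$, with the following property. For every $\kappa\in(\kappa_0,1)$, every $\phi$ satisfying Assumption \ref{ass:phi} and every $\delta>0$, each solution of \eqref{eq:limit} has
\[
\mu<\mu(0)\qquad\text{and}\qquad v>v(0).
\]
Consequently, for every such $\kappa$ and $\phi$ and every compact $I\subset(0,\infty)$, there is $\eta>0$ such that with high probability
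\[
\mu_n(\delta)\le\mu_n(0)-\eta\quad\text{and}\quad v_n(\delta)\ge v_n(0)+\eta\qquad\text{for all }\delta\in I .
\]
\end{theorem}

The last statement covers every rule that uses the data to select $\delta$ in $I$. Some condition on the noise is needed, since the conclusion is false when $K<0$.

\subsection{Reduction to a one-parameter family}

The proof writes every robust model as a mixture of elementary ones. For $\lambda\ge0$ and $r\in(0,\infty]$, define the odd function
\begin{equation}\label{eq:nu}
\nu_{\lambda,r}(z)=z\int_0^ze^{-b^2/(2r^2)}k_\lambda(b)\,db,\qquad
k_\lambda(b)=\frac b2\int_0^1(1-p^2)\cosh(\lambda bp)\,dp .
\end{equation}
For $\lambda b\neq0$, integration gives $k_\lambda(b)=(\lambda b\cosh\lambda b-\sinh\lambda b)/(\lambda^3b^2)$.

\begin{lemma}\label{lem:mix}
Let $\Psi(u)=u\,w(|u|)$, where $w:(0,\infty)\to[0,1]$ is continuous, nondecreasing and not constant. Let $r>0$ and $m(z)=\E\Psi(z+rZ)$. There is a nonzero positive measure $\pi$ on $(0,\infty)$ such that
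\[
m(z)=m'(0)z+\int\nu_{\lambda,r}(z)\,\pi(d\lambda).
\]
\end{lemma}

\begin{proof}
We have $\Psi(u)=w(0+)u+\int_0^\infty u\,1\{|u|>t\}\,dw(t)$. Put $m_t(z)=\E[(z+rZ)1\{|z+rZ|>t\}]$. Direct calculation gives
\begin{align*}
m_t(z)&=z\,\PP(|z+rZ|>t)+r\big[\Phi'(\tfrac{t-z}r)-\Phi'(\tfrac{t+z}r)\big],\\
m_t'(z)&=\PP(|z+rZ|>t)+\tfrac tr\big[\Phi'(\tfrac{t-z}r)+\Phi'(\tfrac{t+z}r)\big].
\end{align*}
With $\lambda=t/r^2$, it follows that
\[
zm_t'(z)-m_t(z)=2r\,\Phi'(t/r)\,e^{-z^2/(2r^2)}(\lambda z\cosh\lambda z-\sinh\lambda z).
\]
Dividing by $z^2$ and integrating gives $m_t(z)=m_t'(0)z+2r\Phi'(t/r)\lambda^3\nu_{\lambda,r}(z)$. Now integrate against $dw(t)$.
\end{proof}

The key estimate is uniform over this family. It is proved, together with Proposition \ref{prop:id}, in Appendix \ref{app:tail}.

\begin{lemma}\label{lem:key}
Under Assumption \ref{ass:tail} there is $c_0>0$ such that, for all $\lambda>0$, all finite $r\ge1/c_0$, and all random variables $X$ with $|X-\eps|\le c_0$,
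\[
\E\big[\eps\,\nu_{\lambda,r}(X)-\sigma^2\nu_{\lambda,r}'(X)\big]\ge c_0\,\E|\nu_{\lambda,r}(X)| .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:nogo}}

Take any sequence of problems with $\kappa\to1$, with $\phi$ and $\delta>0$ varying arbitrarily, and a solution of each. It suffices to prove the two strict inequalities for all sufficiently late terms.

The variables $\eps,G_1,\dots,G_k$ are linearly independent. Hence a linear combination of them tends to zero in probability only if its coefficients tend to zero. In particular $p_*:=\sup_\Delta\PP(\eps=\Delta'G)<1$.

\smallskip
\noindent{\it Step 1: $r>0$.}
Suppose $r=0$, so that $e=X$. For small $\tilde r>0$, let $\tilde e$ be the point between $0$ and $X$ that is closest to $X+\tilde rZ$. Since $|\tilde e|\le|X|$, the objective does not increase. By dominated convergence, as $\tilde r\to0$,
\[
\|X+\tilde rZ-\tilde e\|^2/\tilde r^2\to\PP(X=0)+\tfrac12\PP(X\ne0)\le\tfrac12(1+p_*).
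\]
When $\kappa>(1+p_*)/2$ this gives a solution at which the constraint is slack, contrary to Proposition \ref{prop:kkt}.

\smallskip
\noindent{\it Step 2: $r\to\infty$ and $\Delta\to0$.}
By \eqref{eq:system},
\begin{equation}\label{eq:close}
\|e-X\|^2=\|rZ-\Psi\|^2=\tau r^2 .
\end{equation}
Since $u\Psi\ge0$, we have $|Z-\Psi/r|\ge|Z|$ on the event $\{Zu<0\}$. So the probability of this event tends to zero. That probability equals $\E[\Phi(|X|/r)-\frac12]$, and therefore $X/r\to0$ in probability. Hence $r\to\infty$ and $\Delta/r\to0$.

The density of $u/r$ is thus bounded below on $[0,1]$. Viewing $e$ as a function of $u$, we get $\tau=\E[e'(u)]\ge e(r)/(Cr)$. On $(0,\infty)$ the function $e$ is nondecreasing and $e(u)/u$ is nonincreasing, so
\begin{equation}\label{eq:ebound}
|e(u)|\le C\tau(r+|u|).
\end{equation}
Thus $\|e\|\le C\tau r$, and $|\Delta|=|\E[Ge]|\le C\tau r$. Now \eqref{eq:close} gives $\sqrt\tau\,r\le\sigma+C\tau r$. Hence $\tau r=O(\sqrt\tau)$ and $\Delta\to0$.

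\smallskip
\noindent{\it Step 3: the shift $\Delta$ is controlled by a positive quantity $A$.}
Apply Lemma \ref{lem:mix} and write $m(z)=m'(0)z+h(z)$. By \eqref{eq:ebound}, $1-m'(0)=\E[Ze(rZ)]/r\to0$. Define
\[
A=\E[\eps\Psi]-\sigma^2\E[\Psi']=\E\big[\eps\,h(X)-\sigma^2h'(X)\big].
\]
The linear part of $m$ cancels because $\E[\eps X]=\sigma^2$. Since $G$ is bounded, Lemma \ref{lem:key} applies to all late terms. Each $\nu_{\lambda,r}(X)$ has the sign of $X$, so integration against $\pi$ gives
\[
A\ge c_0\,\E|h(X)|>0 .
\]
The equation $\E[G\Psi]=0$ reads $m'(0)\Delta=\E[Gh(X)]$. Therefore $|\Delta|\le CA$.

\smallskip
\noindent{\it Step 4: the estimation error grows by much more than $A$.}
Let $s^2=\sigma^2+r^2$. By \eqref{eq:system}, $\E[(\eps+rZ)\Psi]=\kappa s^2+A$. The Cauchy--Schwarz inequality gives
\[
\kappa r^2s^2\ge(\kappa s^2+A)^2\ge\kappa^2s^4+2\kappa s^2A,
\]
that is, $r^2\ge r_0^2+2A/\tau$. By \eqref{eq:mv}, $\mu<\mu(0)$. Since $\V[X^2]\ge\V[\eps^2]-C|\Delta|$ and $\E[X^2]\ge\sigma^2$, we also get
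\[
v-v(0)\ge4\sigma^2(r^2-r_0^2)-C|\Delta|\ge\Big(\frac{8\sigma^2}\tau-C\Big)A>0
\]
for all late terms. This proves the first assertion.

For fixed $\kappa$, $\phi$ and $\delta$, the optimal $(\Delta,r)$ form a compact set, so both inequalities hold with a positive margin. Theorem \ref{thm:limit} transfers the margin to the sample problem, uniformly over a neighborhood of $\delta$. Finitely many such neighborhoods cover $I$. \qed

\subsection{Gaussian scale mixtures}

For Gaussian, Laplace or Student noise, a direct efficiency comparison shows that no threshold is needed. The Gaussian case is the analogue of the optimality of least squares in \cite{BBEY}.

\begin{proposition}\label{prop:gsm}
Suppose $\eps$ is independent of $G$ and is $N(0,S)$ given a random variable $S>0$. Then the conclusions of Theorem \ref{thm:nogo} hold with $\kappa_0=0$, whether or not $G$ is bounded.
\end{proposition}

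\begin{proof}
The variable $X$ has no atoms, and a convex function has at most countably many kinks. So $r>0$ by Proposition \ref{prop:kkt}(b). The function $z\mapsto\E\Psi(z+\eps+rZ)$ is odd and strictly increasing, so $\Delta'\E[G\Psi]=0$ forces $\Delta=0$.

Integration by parts given $S$ shows that $H(S):=\E[\Psi'(u)\mid S]$ equals $\E[Z^2w(\sqrt{S+r^2}\,|Z|)\mid S]$, which is nondecreasing in $S$. Hence
\[
\E[u\Psi]=\E[(S+r^2)H(S)]\ge\kappa(\sigma^2+r^2).
\]
Since $\Psi$ is not linear, the Cauchy--Schwarz inequality is strict and gives $\kappa r^2>\kappa^2(\sigma^2+r^2)$. So $r>r_0$, and \eqref{eq:mv} gives both inequalities.
\end{proof}

\section{Calibration in high dimensions}\label{sec:cal}

\subsection{The bootstrap frontier}

Algorithm 1 of \cite{GKL} draws $B$ resamples and solves \eqref{eq:dro} on each. It then computes the mean and variance of the reward of each solution under $\PP_n$. The estimate $\hat\mu_n(\delta)$ is the average of the $B$ means. The estimate $\hat v_n(\delta)$ is the average of the $B$ variances plus the sample variance of the means.

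\begin{theorem}\label{thm:boot}
Let $\eps$ be centered Gaussian and independent of $G$, and let $\phi$ be relative entropy or the modified $\chi^2$ divergence. Fix $B\ge2$ and $0<\kappa<1-1/e$. For every sufficiently small $\delta>0$ there is $\eta>0$ such that, with high probability,
\[
\hat\mu_n(\delta)>\hat\mu_n(0)+\eta,\qquad\hat v_n(\delta)<\hat v_n(0)-\eta,
\]
and yet
\[
\mu_n(\delta)<\mu_n(0)-\eta,\qquad v_n(\delta)>v_n(0)+\eta .
\]
\end{theorem}

The proof is in Appendix \ref{app:boot}. A decision maker who compares these two points of the estimated frontier chooses the dominated one, whatever her preferences between mean and variance. Rescaling the axes does not help.

The error in the mean has a simple source. Observations that are drawn many times are fitted closely, so the adversary gives them less weight. Robustness thus undoes part of the noise that resampling introduced, and the bootstrap counts this as a gain. The original sample has no such noise to undo.

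\subsection{A consistent frontier}

Set aside $n_0$ observations, where $n_0\to\infty$ and $n_0/n\to0$. For each $\delta$ in a fixed finite grid, solve \eqref{eq:dro} on the remaining observations. Record the mean and variance of the reward of this solution on the observations set aside.

\begin{proposition}
For the quadratic reward and regular $\phi$, the recorded points differ from $(\mu_n(\delta),v_n(\delta))$ by $o_P(1)$, for every $\kappa\in(0,1)$.
\end{proposition}

\begin{proof}
Since $d/(n-n_0)\to\kappa$, the two fits have the same limit $(\Delta,r)$. The recorded moments are polynomials in the fitted $(\Delta,|\zeta|)$. Their coefficients are sample moments of order at most four of i.i.d.\ copies of $(G,\eps,Z)$, which converge by the law of large numbers.
\end{proof}

\section{Examples}\label{sec:ex}

In these examples $G=1$.

\subsection{Example 1: Infinitely divisible noise}

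Let $\Pi\ne0$ be the L\'evy measure of $\eps$. Then $\beta=\int z^3\,\Pi(dz)$, $K=\int z^4\,\Pi(dz)$ and $\sigma^2\ge\int z^2\,\Pi(dz)$. The Cauchy--Schwarz inequality gives $\beta^2\le\sigma^2K$. By \eqref{eq:k1},
\[
\kappa_1\le2-\sqrt3,
\]
with equality for Poisson noise. Within each of the following centered families, $\kappa_1$ does not depend on the parameters.
\begin{center}
\begin{tabular}{lcccc}
\hline
Noise & Poisson & Gamma & Inverse Gaussian & Laplace\\
\hline
$\beta^2/(\sigma^2K)$ & $1$ & $2/3$ & $3/5$ & $0$\\
$\kappa_1$ & $0.268$ & $0.209$ & $0.195$ & $0$\\
\hline
\end{tabular}
\end{center}

\subsection{Example 2: The price of variance reduction}

For centered unit exponential noise and $\alpha=1$, Theorem \ref{thm:slopes} gives the following slopes.
\begin{center}
\begin{tabular}{lrrrr}
\hline
$\kappa$ & $0$ & $0.1$ & $0.2$ & $0.3$\\
\hline
$\mu'(0)$ & $0$ & $-0.97$ & $-1.54$ & $-1.76$\\
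$v'(0)$ & $-16$ & $-7.34$ & $-0.51$ & $4.59$\\
\hline
\end{tabular}
\end{center}
With ten observations per variable, more than half of the variance reduction is lost. With five, almost all of it is.

\subsection{Example 3: A trade-off that DRO misses}

Take the SAA solution and raise its intercept by $b$. By \eqref{eq:mv}, the limiting mean falls by $b^2$ and the limiting variance changes by $-4\beta b+4s_0^2b^2$. When $\beta\ne0$, first-order variance reduction at second-order cost is therefore available for every $\kappa<1$. Theorem \ref{thm:nogo} shows that for $\kappa>\kappa_0$ no $\phi$-divergence model finds it. To move the intercept, DRO must reweight the data, and the reweighting disturbs the other $d$ coefficients.

\section{Conclusions}\label{sec:con}

When the number of decision variables is comparable to the sample size, reducing in-sample sensitivity can increase out-of-sample sensitivity. For quadratic rewards we found the exact ratio $d/n$ at which this begins for small $\delta$. We also found a range of ratios in which it happens for every divergence and every robustness parameter. The bootstrap frontier can conceal the effect, so the frontier should be evaluated on observations that were not used in fitting.

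Theorem \ref{thm:limit} reduces the same questions for other rewards to the analysis of one convex program, and the signs may differ there. The smallest valid $\kappa_0$, and the effect of adding a regularizer, remain open.

\appendix

\section{Gaussian comparison: General results}

We use Gordon's comparison inequality \cite{Gordon} in the following standard form; see \cite{TOH}.

\begin{theorem}[Gordon]\label{thm:gordon}
Let $\bA$ be a matrix and $h_1,h_2$ be vectors, all with independent standard normal entries. Let $i$ and $j$ range over compact sets, and let the vectors $p_i,q_j$ and the numbers $F_{ij}$ depend continuously on the indices. Then
\[
\PP\Big(\min_i\max_j\{q_j'\bA p_i+F_{ij}\}\le0\Big)\le
2\,\PP\Big(\min_i\max_j\{|p_i|\,q_j'h_1+|q_j|\,p_i'h_2+F_{ij}\}\le0\Big).
\]
\end{theorem}

Below, $\bA$ is the $n\times d$ matrix with rows $a_i'$, and $\bZ\in\R^n$ and $\mathbf h\in\R^d$ are independent standard normal vectors.

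\begin{lemma}\label{lem:gordon}
\emph{(a)} For compact $\mathcal K\subset[0,\infty)\times\R^n$,
\[
\PP\big(\exists\zeta:(|\zeta|,\bA\zeta)\in\mathcal K\big)\le2\,\PP\big(\exists(r,z)\in\mathcal K:|r\bZ-z|\le r|\mathbf h|\big).
\]
\emph{(b)} For compact convex $\mathcal C\subset\R^n$ and $r>0$,
\[
\PP\big(\bA\zeta\notin\mathcal C\text{ for all }|\zeta|\le r\big)\le2\,\PP\big(\dist(r\bZ,\mathcal C)\ge r|\mathbf h|\big).
\]
\end{lemma}

\begin{proof}
For (a), apply Theorem \ref{thm:gordon} to $\min_{(\zeta,z)}\max_{|q|=1}q'(\bA\zeta-z)$, where $(|\zeta|,z)\in\mathcal K$. The comparison value is $\min_{(r,z)\in\mathcal K}\{|r\bZ-z|-r|\mathbf h|\}$.

For (b), separation shows that the event implies
\[
\min_{|q|=1}\ \max_{|\zeta|\le r,\,z\in\mathcal C}q'(\bA\zeta-z)\le0 .
\]
Apply Theorem \ref{thm:gordon} to $\bA'$. Choosing $\zeta=r\mathbf h/|\mathbf h|$ and the point $z$ nearest to $r\bZ$ shows that the comparison value is at least $r|\mathbf h|-\dist(r\bZ,\mathcal C)$.
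\end{proof}

\section{Proofs of Theorem \ref{thm:limit} and Proposition \ref{prop:kkt}}\label{app:limit}

For every integrable $F$,
\begin{equation}\label{eq:lln}
\frac1n\sum_{i=1}^nF(W_i,\xi_i,Z_i)\to\E F(W,\xi,Z)\quad\text{in probability}.
\end{equation}
For bootstrap weights this holds for bounded $F$ because the frequencies of the values of $W_i$ converge to Poisson probabilities. It extends by truncation, since $\PP(W_i=j)\le1/j!=e\,\PP(W=j)$.

\subsection*{Proof of Theorem \ref{thm:limit}}

\noindent{\it Step 0: a strictly feasible point.}
Take $\theta=0$ and $r=1$. Let $T=Z$ where $\ell(Z,\xi)\le M$, and $T=t_0(\xi)$ elsewhere. Let $c=M$, or $c=0$ if $\delta=0$. For large $M$ this point is strictly feasible and has $\ell(T,\xi)\le M$ and $g_\delta\le M$.

Consequently there is a multiplier $\lambda_0\ge0$ such that every solution minimizes
\begin{equation}\label{eq:lagr}
\E[Wg_\delta(T,c,\xi)]+\lambda_0\big(\|\theta'G+rZ-T\|-\sqrt\kappa\,r\big).
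\end{equation}
Assumption \ref{ass:posed} gives $\lambda_0>0$, so the constraint is active at every solution. Choose $R_0$ such that all solutions have $|(\theta,r,c)|<R_0$. We may assume $\eta<1$.

\smallskip
\noindent{\it Step 1: a good sample decision exists.}
Fix $\eta'>0$. Mix a solution with the point of Step 0, giving the latter weight $p$, and call the result $(\theta,r,c,T)$. It is strictly feasible.

Put $\delta^+=\delta/(1-p)$. By convexity of $\ell$, the quantity $\delta^+(\ell-c)$ at the mixture is at most $\delta(\ell-c)$ at the solution. Hence
\[
\E[Wg_{\delta^+}(T,c,\xi)]\le(1-p)V+pM .
\]
For $\delta=0$ this follows directly from convexity. Take $p\le\eta'$ so small that the right side is below $V+\eta'$ and $|(\theta,r,c)|<R_0$.

Given the $(W_i,\xi_i)$, let
\[
\mathcal C=\Big\{z\in\R^n:\ |z|\le3r\sqrt n,\ \ \frac1n\sum_iW_i\,g_{\delta^+}(\theta'G_i+z_i,c,\xi_i)\le V+\eta'\Big\}.
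\]
By \eqref{eq:lln}, with high probability the vector with entries $z_i=T(W_i,\xi_i,Z_i)-\theta'G_i$ lies in $\mathcal C$ and satisfies $|r\bZ-z|<r|\mathbf h|$. By Lemma \ref{lem:gordon}(b), with high probability some $\zeta$ with $|\zeta|\le r$ has $J_{n,\delta^+}(\theta,\zeta,c)\le V+\eta'$. By monotonicity in $\delta$, the same bound holds for $J_{n,\delta'}$ whenever $|\delta'-\delta|\le p\delta$.

\smallskip
\noindent{\it Step 2: a deterministic claim.}
For $z\in\R^n$, define the objective and the summary of $(\theta,r,c,z)$ by using $r$ and $z$ in place of $|\zeta|$ and $\bA\zeta$. Consider a deterministic sequence with these properties:
\begin{itemize}
\item the empirical distribution of $(W_i,\xi_i,Z_i)$ converges to the distribution of $(W,\xi,Z)$ in the $2$-Wasserstein metric;
\item $|\mathbf h|^2/n\to\kappa$ and $|\delta'-\delta|\le o(1)\,\delta$;
\item $(\theta,r,c)$ is bounded, $|r\bZ-z|\le r|\mathbf h|$, and the objective at $\delta'$ is at most $V+o(1)$.
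\end{itemize}
We claim that the objective tends to $V$ and the distance of the summary from $\mathcal S$ tends to zero.

Put $\Psi_i=rZ_i-z_i$. Along a subsequence, $(\theta,r,c)$ converges and the empirical distribution of $(W_i,\xi_i,Z_i,\Psi_i)$ converges weakly to that of some $(W,\xi,Z,\Psi)$. The function $Wg_\delta$ is jointly lower semicontinuous, including in $\delta>0$, and has the uniformly integrable lower bound $-CW(1+|\xi|)$. Fatou's lemma gives
\[
\|\Psi\|\le\sqrt\kappa\,r,\qquad\E[Wg_\delta(\theta'G+rZ-\Psi,c,\xi)]\le\liminf(\text{objective})\le V .
\]
By Jensen's inequality, replacing $\Psi$ with $\E[\Psi\mid W,\xi,Z]$ gives a solution of \eqref{eq:limit}, and the objective tends to $V$. The constraint is active at this solution. So $\Psi$ equals its conditional expectation and $\|\Psi\|^2=\kappa r^2$. Thus second moments converge as well, which proves the claim.

\smallskip
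\noindent{\it Step 3: every good sample decision is close to $\mathcal S$.}
Call $(\theta,r,c,z)$ \emph{bad} if $|(\theta,r,c)|\le R_0+1$, $\ |z|\le3(R_0+1)\sqrt n$, and for some $\delta'$ with $|\delta'-\delta|\le\eta'\delta$ both of the following hold:
\begin{itemize}
\item its objective is at most $V+\eta'$;
\item its objective is at most $V-\eta$, or its summary is at distance at least $\eta$ from $\mathcal S$.
\end{itemize}
Given the $(W_i,\xi_i)$, the pairs $(r,z)$ coming from bad points form a compact set $\mathcal K$. By Step 2 and \eqref{eq:lln}, we can choose $\eta'\in(0,1)$ such that with high probability no $(r,z)\in\mathcal K$ has $|r\bZ-z|\le r|\mathbf h|$. By Lemma \ref{lem:gordon}(a), with high probability no point $(\theta,|\zeta|,c,\bA\zeta)$ is bad. Also, the operator norm of $\bA$ is at most $3\sqrt n$ with high probability.

On these events and that of Step 1, the closed convex set $\{J_{n,\delta'}\le V+\eta'\}$ contains a point of norm less than $R_0$. It contains no point of norm $R_0+1$, since such a point would be bad. So it lies in the ball of radius $R_0+1$, and none of its points is bad. This proves the theorem. \qed

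\subsection*{Proof of Proposition \ref{prop:kkt}}

The constraint is active by Step 0.

(a) If $r>0$, then $\|\Psi\|=\sqrt\kappa\,r>0$, so the norm in \eqref{eq:lagr} is differentiable. Stationarity in $\theta$ and $r$ gives the first two equations. With $\gamma=\|\Psi\|/\lambda_0$, the functions $\lambda_0\|U-T\|$ and $\|U-T\|^2/(2\gamma)$ have the same gradient at the solution. Hence $T$ also minimizes $\E[Wg_\delta+(U-T)^2/(2\gamma)]$, and this minimization is pointwise.

(b) Suppose $r=0$, so that $T=\theta'G$. Let $E$ be the event that $|Z|\le L$ and that $g_\delta(\cdot,c,\xi)$ is $L$-Lipschitz within distance $1/L$ of $\theta'G$. Choose $L$ so that $\|Z1_{E^c}\|<\sqrt\kappa$. Move to $\tilde r>0$ and $\tilde T=\theta'G+\tilde rZ1_E$. The first term of \eqref{eq:lagr} changes by $o(\tilde r)$, because $\E[Z1_E\mid W,\xi]=0$. The second falls by a positive multiple of $\tilde r$. This is a contradiction.

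(c) Take two solutions, indexed $1$ and $2$. By (b), $r_1,r_2>0$. The constraint is active at their midpoint, so $\Psi_1/r_1=\Psi_2/r_2=:N$.

The convex integrand $Wg_\delta$ is almost surely affine on the segment between the solutions. On $\{N\ne0\}$, part (a) shows that $W>0$ and that $g_\delta$ has a positive derivative with respect to $\ell$ at both ends of the segment. Strict convexity of $\ell$ then forces $T_1=T_2$. That is,
\[
(\theta_1-\theta_2)'G+(r_1-r_2)(Z-N)=0\quad\text{on }\{N\ne0\}.
\]
Suppose $r_1\ne r_2$. On this event $Z-N$, and hence $T_1$, is a function of $\xi$. By (a) and differentiability, $N$ is a function of $(W,\xi)$ there, and so is $Z$. This is impossible on an event of positive probability.

Thus $r_1=r_2$, and $(\theta_1-\theta_2)'G=0$ on $\{N\ne0\}$. This event has positive conditional probability given $\xi$, because $g_\delta(\cdot,c,\xi)$ is not constant. Hence $\theta_1=\theta_2$. \qed

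\section{Proof of Theorem \ref{thm:slopes}}\label{app:slopes}

The following expansion is also used for the bootstrap.

\begin{lemma}\label{lem:expand}
Let $\phi$ be regular and $\kappa<\PP(W>0)$. For small $\delta>0$, a solution of \eqref{eq:limit} has $e=\omega u-j(u)$, where $\omega=1/(1+\tilde\gamma W)$ for a constant $\tilde\gamma>0$, and
\[
|j(u)|\le\min\{|u|,\,C\delta|u|^3\},\qquad|j'(u)|\le C\delta u^2 .
\]
As $\delta\to0$, uniformly in $W$ and for $u$ in bounded sets,
\[
j(u)=\alpha\delta(1-\omega)\omega^3u^3+o(\delta),\qquad j'(u)=3\alpha\delta(1-\omega)\omega^3u^2+o(\delta).
\]
\end{lemma}

\begin{proof}
The function $\chi(s)=\phi^*(s)-s$ is convex and nonnegative, and vanishes only at $0$. We have $g_\delta=e^2+\chi(\delta(e^2-c))/\delta$ and $V\le M$. So $\E[We^2]\le M$, and Jensen's inequality gives $\chi(\delta\E[We^2]-\delta c)\le\delta M$. Hence $\delta c\to0$.

Let $q=(\phi^*)'$, $\ \tilde\gamma=2\gamma q(-\delta c)$ and $\varrho(e)=q(\delta e^2-\delta c)/q(-\delta c)-1\ge0$. Proposition \ref{prop:kkt} gives $u=e+\tilde\gamma We\,(1+\varrho(e))$. Therefore
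\[
j=(1-\omega)\,e\,\varrho(e),\qquad j'=\omega-\frac{\omega}{1+(1-\omega)(\varrho(e)+e\varrho'(e))},
\]
the second formula holding where $\varrho$ is differentiable.

While $\delta u^2$ is below a small constant, $\varrho(e)$ and $e\varrho'(e)$ are at most $C\delta u^2$. Otherwise we use $|j|\le|u|$ and $|j'|\le1$. This proves the bounds. For bounded $u$ we have $e=\omega u+O(\delta)$, $\ \varrho(e)=\alpha\delta e^2+o(\delta)$ and $e\varrho'(e)=2\alpha\delta e^2+o(\delta)$. This proves the expansions.
\end{proof}

Now let $W=1$, so that $\Psi=(1-\omega)u+j(u)$ with $\omega$ constant. The parameters $(\Delta,r)$ are bounded, so $|u|\le C(|\eps|+|G|+|Z|)$. Since $j^2\le C\delta u^4$, dominated convergence gives $\E[j^2]=o(\delta)$. To leading order, \eqref{eq:system} gives $\omega\to\tau$, $\Delta\to0$ and $r\to r_0$.

Put $t=\alpha\delta\kappa\tau^3$ and $u_0=\eps+r_0Z$. Then $\E[Gu_0^3]=\beta$ and $\E[u_0^4]=K+3s_0^4$. By dominated convergence, the three equations in \eqref{eq:system} become
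\begin{align*}
\kappa\Delta&=t\beta+o(\delta),\\
1-\omega&=\kappa-3ts_0^2+o(\delta),\\
\kappa r^2&=\kappa^2(\sigma^2+r^2)-6\kappa ts_0^4+2\kappa t(K+3s_0^4)+o(\delta).
\end{align*}
Hence
\[
\Delta=\alpha\delta\tau^3\beta+o(\delta),\qquad r^2=r_0^2+2\alpha\delta\kappa\tau^2K+o(\delta).
\]
By \eqref{eq:mv}, up to terms $o(\delta)$,
\[
\mu(\delta)-\mu(0)=-(r^2-r_0^2),\qquad v(\delta)-v(0)=-4\beta'\Delta+4s_0^2(r^2-r_0^2).
\]
Substituting $s_0^2=\sigma^2/\tau$ completes the proof. \qed

\section{Proofs of Lemma \ref{lem:key} and Proposition \ref{prop:id}}\label{app:tail}

\subsection*{Proof of Lemma \ref{lem:key}}

Write $\nu=\nu_{\lambda,r}$ and $F(b)=e^{-b^2/(2r^2)}k_\lambda(b)$. By \eqref{eq:nu}, $F'/F\le1/b+\lambda$ for $b>0$. So $(bF)'\le(2+\lambda z)F$ on $(0,z]$. Integrating gives $zF(z)\le(2+\lambda z)\nu(z)/z$, and therefore
\begin{equation}\label{eq:logder}
0\le\nu'(z)\le(3/z+\lambda)\,\nu(z),\qquad z>0 .
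\end{equation}
Also, $\nu(z)/z$ is increasing on $(0,\infty)$.

Let $c_0\le\frac12$ and $R=\sigma^2\lambda+3\sigma+2$, and define
\[
I=\eps\nu(X)-\sigma^2\nu'(X)-c_0|\nu(X)| .
\]
Since $\eps\nu(X)\ge(|X|-c_0)|\nu(X)|$, inequality \eqref{eq:logder} gives
\begin{equation}\label{eq:I}
I\ge|\nu(X)|\ \text{ if }|X|\ge R,\qquad I\ge-R\,\nu(R)\ \text{ if }|X|<R .
\end{equation}
If the lemma is false, there is a sequence along which $c_0\to0$, $r\to\infty$ and $\E I<0$. We may assume that $\lambda$ converges in $[0,\infty]$.

\smallskip
\noindent{\it Case 1: $\lambda\to\bar\lambda<\infty$.}
The functions $\nu$ and $\nu'$ converge locally uniformly to $\bar\nu=\nu_{\bar\lambda,\infty}$ and its derivative. Here $\bar\nu(z)=(\sinh\bar\lambda z-\bar\lambda z)/\bar\lambda^3$, read as $z^3/6$ if $\bar\lambda=0$. By \eqref{eq:I}, the variables $I$ have a common constant lower bound. Fatou's lemma gives
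\[
\liminf\E I\ge\E[\eps\bar\nu(\eps)-\sigma^2\bar\nu'(\eps)].
\]
The right side is $K/6$ if $\bar\lambda=0$, and otherwise is $\bar\lambda^{-3}$ times the expectation in \eqref{eq:sinh}. It is positive in both cases, a contradiction.

\smallskip
\noindent{\it Case 2: $\lambda\to\infty$.}
For $b>0$ we have $be^{\lambda b/2}/20\le k_\lambda(b)\le be^{\lambda b}$. The lower bound comes from the range $p\ge\frac12$ in \eqref{eq:nu}. Integrating over $[0,R]$ and over $[4R,5R]$ gives
\[
\nu(R)\le R^3e^{\lambda R},\qquad\nu(5R)\ge R^3e^{2\lambda R-25R^2/(2r^2)} .
\]
Hence $\nu(5R)/\nu(R)\ge\exp\{(1-o(1))\sigma^2\lambda^2\}$. By Assumption \ref{ass:tail}, $\PP(|\eps|>5R+1)=e^{-o(\lambda^2)}$. So \eqref{eq:I} gives
\[
\E I\ge\nu(5R)\,\PP(|\eps|>5R+1)-R\,\nu(R)>0
\]
for all late terms, again a contradiction. \qed

\subsection*{Proof of Proposition \ref{prop:id}}

Let $\Pi\ne0$ be the L\'evy measure. We use the L\'evy--Khintchine formula and the moment criteria in \cite[Section 25]{Sato}. The fourth cumulant is $K=\int z^4\,\Pi(dz)>0$.

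The variable $\eps$ has a nonzero independent compound Poisson summand whose jumps have one sign and are bounded away from zero. Hence $\PP(|\eps|>z)\ge e^{-Cz\log z}$ for large $z$.

If $\E[|\eps|e^{\lambda|\eps|}]=\infty$, the expectation in \eqref{eq:sinh} is infinite. Otherwise, let $L_{\rm e}$ and $L_{\rm o}$ be the even and odd parts of the cumulant generating function, evaluated at $\lambda$. Then $\E\cosh(\lambda\eps)=e^{L_{\rm e}}\cosh L_{\rm o}$. Differentiating from the left, we find that the expectation in \eqref{eq:sinh} equals
\begin{equation}\label{eq:cgf}
e^{L_{\rm e}}\big[H\cosh L_{\rm o}+L_{\rm o}'\sinh L_{\rm o}\big],
\end{equation}
where
\[
H=L_{\rm e}'-\sigma^2\lambda=\int z(\sinh\lambda z-\lambda z)\,\Pi(dz)>0,\qquad
L_{\rm o}=\int(\sinh\lambda z-\lambda z)\,\Pi(dz).
\]
For $b\ge0$,
\[
0\le b\cosh b+2b-3\sinh b\le b(\sinh b-b).
\]
The first inequality follows from the power series. The second is equivalent to $be^{-b}+2b+b^2\le3\sinh b$, which follows from $e^{-b}\le1-b+b^2/2$ and $\sinh b\ge b+b^3/6$.

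Taking $b=\lambda|z|$ and integrating against $\Pi$ gives $|L_{\rm o}'-3L_{\rm o}/\lambda|\le H$. Since $L_{\rm o}\sinh L_{\rm o}\ge0$, the bracket in \eqref{eq:cgf} is at least $H(\cosh L_{\rm o}-|\sinh L_{\rm o}|)>0$. \qed

\section{Proof of Theorem \ref{thm:boot}}\label{app:boot}

The inequalities for $\mu_n$ and $v_n$ follow from Proposition \ref{prop:gsm}. For the bootstrap, let $W$ be Poisson. Lemma \ref{lem:quad} applies because $\kappa<\PP(W>0)$. The symmetry argument of Proposition \ref{prop:gsm} gives $\Delta=0$. So $u=sN$, where $N$ is standard normal and independent of $W$, and $s^2=\sigma^2+r^2$.

\smallskip
\noindent{\it The limiting mean loss.}
Put $m_2=\E[e^2]/s^2$ and $m_4=\E[e^4]/s^4$. Since $\E[ue]=\tau s^2$, the last equation in \eqref{eq:system} reads
\begin{equation}\label{eq:bs}
s^2(\tau-m_2)=\kappa\sigma^2,\qquad\text{so that}\qquad\E[e^2]=\tau s^2-\kappa\sigma^2 .
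\end{equation}
At $\delta=0$ we have $e=\omega_0u$, where $\omega_0=1/(1+\gamma_0W)$ and $\gamma_0$ is the unique solution of $\E\omega_0=\tau$. Let $s_*$ be the corresponding value of $s$. Define
\[
\Lambda=\E[\omega_0(1-\omega_0)],\qquad b_i=\E[\omega_0^{i+1}(1-\omega_0)]/\Lambda,\qquad\vartheta=\alpha\delta s_*^2 .
\]
The $b_i$ are the moments of a nondegenerate distribution on $(0,1)$. Hence $C_*:=b_3-b_1b_2>0$ and $b_5\ge b_2b_3$.

By Lemma \ref{lem:expand}, the equation $\E[e'(u)]=\tau$ first gives $\tilde\gamma=\gamma_0+O(\delta)$. Then \eqref{eq:bs} gives $s\to s_*$, and a second use of the same equation gives $\tilde\gamma=\gamma_0(1-3\vartheta b_2)+o(\delta)$. Therefore, in $L^4$,
\[
e/s=\omega_0N+\vartheta\,\omega_0(1-\omega_0)\big(3b_2N-\omega_0^2N^3\big)+o(\delta).
\]
It follows that
\[
m_2=\E\omega_0^2-6\vartheta\Lambda C_*+o(\delta),\qquad
m_4=3\E\omega_0^4-4\vartheta\Lambda(15b_5-9b_2b_3)+o(\delta).
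\]
Since $\tau-\E\omega_0^2=\Lambda$, equation \eqref{eq:bs} gives $s^2=s_*^2(1-6\vartheta C_*)+o(\delta)$. So the mean loss $\E[e^2]$ falls by $6\vartheta C_*\tau s_*^2+o(\delta)$.

\smallskip
\noindent{\it The limiting variance.}
We have $m_4\le3\E\omega_0^4+o(\delta)$. The change in $\V[e^2]=s^4m_4-(\E[e^2])^2$ is therefore at most
\[
-12\vartheta C_*s_*^4\big(3\E\omega_0^4-\tau\,\E\omega_0^2\big)+o(\delta).
\]
The factor in parentheses is positive, because $\E\omega_0^4\ge\PP(W=0)>\frac13$. Thus both $\E[e^2]$ and $\V[e^2]$ are strictly smaller at small $\delta>0$ than at $\delta=0$.

\smallskip
\noindent{\it Passage to the sample.}
Let $e_1,\dots,e_n$ be the residuals of a resampled solution on the original data. By Theorem \ref{thm:limit}, along subsequences their empirical distribution converges, with its second moment, to the distribution of $e$ at a solution. This proves the inequality for $\hat\mu_n$. By \eqref{eq:bs} and uniqueness of $r$, all $B$ means have the same limit, so their sample variance vanishes. At $\delta=0$, Fatou's lemma bounds $\hat v_n(0)$ below by the limiting variance minus $o_P(1)$.

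It remains to show that the $e_i^4$ are uniformly integrable when $\delta>0$. For indices with $W_i=0$, the residuals are conditionally i.i.d.\ out-of-sample residuals, and the law of large numbers applies. For the other indices, note that $Wg_\delta$ is nonnegative and continuous, and that its sample average converges to its limiting expectation $V$. It is therefore uniformly integrable. For both divergences $e^4\le C(1+g_\delta)$, which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AP} E. Anderson and A. Philpott. Improving sample average approximation using distributional robustness. \emph{INFORMS Journal on Optimization} 4, 2022.

\bibitem{ASD} L. Aolaritei, S. Shafiee and F. D\"orfler. Wasserstein distributionally robust estimation in high dimensions: Performance analysis and optimal hyperparameter tuning. arXiv:2206.13269.

\bibitem{BBEY} D. Bean, P. J. Bickel, N. El Karoui and B. Yu. Optimal M-estimation in high-dimensional regression. \emph{PNAS} 110, 2013.

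\bibitem{BT} A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: The optimized certainty equivalent. \emph{Mathematical Finance} 17, 2007.

\bibitem{DM} D. Donoho and A. Montanari. High dimensional robust M-estimation: Asymptotic variance via approximate message passing. \emph{Probability Theory and Related Fields} 166, 2016.

\bibitem{DN} J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. \emph{Journal of Machine Learning Research} 20, 2019.

\bibitem{EK} N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. \emph{PNAS} 110, 2013.

\bibitem{EP} N. El Karoui and E. Purdom. Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{Journal of Machine Learning Research} 19, 2018.

\bibitem{Gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel Journal of Mathematics} 50, 1985.

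\bibitem{GKL18} J. Gotoh, M. J. Kim and A. E. B. Lim. Robust empirical optimization is almost the same as mean-variance optimization. \emph{Operations Research Letters} 46, 2018.

\bibitem{GKL} J. Gotoh, M. J. Kim and A. E. B. Lim. Calibration of distributionally robust empirical optimization models. \emph{Operations Research} 69, 2021. arXiv:1711.06565.

\bibitem{GKL21} J. Gotoh, M. J. Kim and A. E. B. Lim. A data-driven approach to beating SAA out-of-sample. arXiv:2105.12342.

\bibitem{Lam16} H. Lam. Robust sensitivity analysis for stochastic systems. \emph{Mathematics of Operations Research} 41, 2016.

\bibitem{Lam21} H. Lam. On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. arXiv:2105.13419.

\bibitem{LW} H. Lam and T. Wang. Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. arXiv:2608.04312.

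\bibitem{MZ} A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.

\bibitem{Sagawa} S. Sagawa, A. Raghunathan, P. W. Koh and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. \emph{ICML}, 2020.

\bibitem{Sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{SC} P. Sur and E. J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{PNAS} 116, 2019.

\bibitem{TAH} C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Transactions on Information Theory} 64, 2018.

\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. \emph{COLT}, 2015.

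\bibitem{Zhai} R. Zhai, C. Dan, J. Z. Kolter and P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. \emph{ICLR}, 2023.

\bibitem{ZKSSS} L. Zhou, F. Koehler, P. Sur, D. J. Sutherland and N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
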